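# Belief Revision and Minimal Change: A Short Proof of the Representation Theorem for Satisfaction Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiguier, Atif, Bloch and Hudelot characterized the AGM revision operators of an arbitrary satisfaction system by minimal change among models. We give a short, self-contained proof of their theorem. One model is declared at least as good as another if it satisfies the old beliefs, or if some revision selects it when the other is also a candidate. One inclusion of the representation is then immediate, and the other comes down to a single chain of inclusions. No assumption is made on the logic or on the knowledge bases. The postulate on consistent expansion is read up to logical equivalence, which is the form established by the original proof. We show that the theorem fails under the literal reading, and state what remains true in that case. The same argument yields the representation theorem of Falakh, Rudolph and Sauerwald for base logics.

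## 1 Introduction

An agent who receives information contradicting its beliefs must give up some of them. The postulates of Alchourrón, Gärdenfors and Makinson [2], known as the AGM postulates, describe how to do so rationally. For propositional logic over a finite signature, Katsuno and Mendelzon [10] gave them a semantic meaning: revision keeps those models of the new information that are minimal for a total preorder attached to the old beliefs.

Aiguier, Atif, Bloch and Hudelot [1, Theorem 1] carried this result over to every satisfaction system, with binary relations in place of preorders. Their proof follows the propositional one in comparing two models through a revision by the theory of the pair. In a general logic this theory may have further models, and some models may satisfy every sentence. The verification proceeds through nested case distinctions, and one postulate is obtained from a separate proposition. Other constructions, in [1, Theorem 2] and [8], look at the revisions that keep one model and reject the other.

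The proof given here records only that a model was *kept* while another was a candidate, whatever became of that other model. This is the direct revealed preference relation of choice theory [3, 11], enlarged so that the models of the old beliefs come first. With this relation, about half of the required properties can be read off the definition. We need no theories of pairs, no lemma on totality or asymmetry, and no separate cases for trivial models or inconsistent bases. The theorem and the idea of revealed preference are both known. Our contribution is the shorter argument.

Section 2 fixes the notation. Section 3.1 recalls the postulates, with the expansion postulate (G3) stated up to logical equivalence, and Section 3.2 contains the whole proof. Section 3.3 treats the literal form of (G3) and derives the theorem of [9]. Section 4 compares the proof with earlier ones.

## 2 Satisfaction systems

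### 2.1 Definition and examples

**Definition 1 (Satisfaction system).** A **satisfaction system** is a triple $(Sen,Mod,\models)$, where $Sen$ is a set of sentences, $Mod$ is a class of models, and ${\models}\subseteq Mod\times Sen$. A model is **trivial** if it satisfies every sentence. The class of trivial models is written $Triv$.

**Example 1.** Propositional and first-order logic are satisfaction systems with no trivial model. In the logic of definite propositional Horn clauses, the valuation making every variable true is trivial.

### 2.2 Knowledge bases and consistency

Fix an arbitrary satisfaction system.

**Definition 2 (Knowledge base, consistency).** A **knowledge base** is any subset $A$ of $Sen$. We write $Mod(A)$ for the class of models satisfying all sentences of $A$, and $Cn(A)$ for the set of sentences true in all these models. The base $A$ is **consistent** if $Cn(A)\neq Sen$.

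**Notation 1.** We put $[A]=Mod(A)\setminus Triv$.

The following facts come directly from the definitions.

- We have $[A\cup B]=[A]\cap[B]=[A]\cap Mod(B)$.
- $Mod(A)\subseteq Mod(B)$ if and only if $[A]\subseteq[B]$, since trivial models satisfy every base.
- $A$ is consistent if and only if $[A]\neq\emptyset$, since $Cn(A)=Sen$ says that all models of $A$ are trivial.
- $Cn(A)=Cn(B)$ if and only if $[A]=[B]$, since $Mod(A)$ determines $Cn(A)$ and $Mod(Cn(A))=Mod(A)$.

## 3 AGM postulates and minimal change in satisfaction systems

### 3.1 AGM postulates

A **revision operator** is any mapping $\circ:\mathcal P(Sen)\times\mathcal P(Sen)\to\mathcal P(Sen)$. In $T\circ A$, the base $T$ holds the old beliefs and $A$ the new information.

**Notation 2.** When $T$ is fixed, we put $c(A)=[T\circ A]$.

Thus $[A]$ is the class of candidates, and $c(A)$ is the class of models chosen by the revision. The postulates are required for all bases $T,A,B$. The last column below rewrites them by means of the facts in Section 2.2.

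| | Postulate | Equivalent form |
|---|---|---|
| **(G1)** | $A$ consistent $\Rightarrow$ $T\circ A$ consistent | $[A]\neq\emptyset\Rightarrow c(A)\neq\emptyset$ |
| **(G2)** | $Mod(T\circ A)\subseteq Mod(A)$ | $c(A)\subseteq[A]$ |
| **(G3)** | $T\cup A$ consistent $\Rightarrow Mod(T\circ A)=Mod(T\cup A)$ | $[T\cup A]\neq\emptyset\Rightarrow c(A)=[T\cup A]$ |
| **(G4)** | $Cn(A)=Cn(B)\Rightarrow Mod(T\circ A)=Mod(T\circ B)$ | $[A]=[B]\Rightarrow c(A)=c(B)$ |
| **(G5)** | $Mod((T\circ A)\cup B)\subseteq Mod(T\circ(A\cup B))$ | $c(A)\cap[B]\subseteq c(A\cup B)$ |
| **(G6)** | $(T\circ A)\cup B$ consistent $\Rightarrow Mod(T\circ(A\cup B))\subseteq Mod((T\circ A)\cup B)$ | $c(A)\cap[B]\neq\emptyset\Rightarrow c(A\cup B)\subseteq c(A)\cap[B]$ |

**Remark 1.** In [1], the conclusion of (G3) is printed as an equality of sets of sentences, $T\circ A=T\cup A$. We call this version (G3$^=$). The proof in [1] derives only the equality of model classes stated above. Example 2 will show that no more can be derived, and Corollary 2 gives the statement that holds for (G3$^=$).

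### 3.2 Faithful assignments and the representation theorem

Let $\preceq$ be any binary relation on $Mod$. We write $\mathcal M\prec\mathcal N$ when $\mathcal M\preceq\mathcal N$ holds and $\mathcal N\preceq\mathcal M$ does not. For $\mathbb M\subseteq Mod$, the class $Min(\mathbb M,\preceq)$ consists of the $\mathcal M\in\mathbb M$ such that no $\mathcal N\in\mathbb M$ satisfies $\mathcal N\prec\mathcal M$.

**Definition 3 (Faithful assignment [1]).** A mapping $T\mapsto{\preceq_T}$ from knowledge bases to binary relations on $Mod$ is a **faithful assignment** if, for every $T$ and every $\mathcal M\in Mod(T)$:

- **(F1)** $\mathcal N\not\prec_T\mathcal M$ for all $\mathcal N\in Mod(T)$;
- **(F2)** $\mathcal M\prec_T\mathcal N$ for all $\mathcal N\in Mod\setminus Mod(T)$.

**Theorem 1 (Aiguier, Atif, Bloch and Hudelot).** *In any satisfaction system, a revision operator $\circ$ satisfies (G1)–(G6), as stated in Section 3.1, if and only if some faithful assignment has the following properties for all $T,A,B\subseteq Sen$:*

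- **(R1)** $[T\circ A]=Min([A],\preceq_T)$;
- **(R2)** $Min([A],\preceq_T)\neq\emptyset$ *whenever $A$ is consistent;*
- **(R3)** $Min([A],\preceq_T)\cap Mod(B)=Min([A\cup B],\preceq_T)$ *whenever $(T\circ A)\cup B$ is consistent.*

*Proof.* Every condition concerns one base $T$ at a time. We therefore fix $T$, and write $\preceq$ for $\preceq_T$ and $Min[A]$ for $Min([A],\preceq)$.

Suppose that a relation satisfies (R1), that is, $c(A)=Min[A]$ for all $A$. Then (G2) and (G4) hold, (R2) is the same statement as (G1), and (R3) reads
$$c(A)\cap[B]\neq\emptyset\ \Longrightarrow\ c(A)\cap[B]=c(A\cup B).$$
This is the conjunction of (G5) and (G6), because (G5) is automatic when its left side is empty. It remains to obtain a faithful relation with (R1) from the postulates, and to obtain (G3) from such a relation.

**1. From the postulates to the relation.** Define
$$\mathcal M\preceq\mathcal N\quad\Longleftrightarrow\quad \mathcal M\in Mod(T),\ \text{ or }\ \exists B\ \big(\mathcal M\in c(B)\text{ and }\mathcal N\in[B]\big).\tag{1}$$

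- *Faithfulness.* Let $\mathcal M\in Mod(T)$. Then $\mathcal M\preceq\mathcal N$ for every $\mathcal N$, which gives (F1). For (F2), it suffices to check that $\mathcal N\preceq\mathcal M$ implies $\mathcal N\in Mod(T)$. Only the second clause of (1) needs attention. If $\mathcal N\in c(B)$ and $\mathcal M\in[B]$, then $\mathcal M\in[T\cup B]$, so (G3) gives $\mathcal N\in[T\cup B]\subseteq Mod(T)$.

- *The inclusion $c(A)\subseteq Min[A]$.* Every $\mathcal M\in c(A)$ lies in $[A]$ by (G2). Taking $B=A$ in (1) gives $\mathcal M\preceq\mathcal N$ for all $\mathcal N\in[A]$, so $\mathcal M$ is minimal.

- *The inclusion $Min[A]\subseteq c(A)$.* Let $\mathcal N\in Min[A]$, and take $\mathcal M\in c(A)$ by (G1). We have just seen that $\mathcal M\in[A]$ and $\mathcal M\preceq\mathcal N$, so minimality gives $\mathcal N\preceq\mathcal M$. It is therefore enough to prove
$$\mathcal M\in c(A),\quad \mathcal N\in[A],\quad \mathcal N\preceq\mathcal M\quad\Longrightarrow\quad\mathcal N\in c(A).\tag{2}$$
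If $\mathcal N\in Mod(T)$, then $\mathcal N\in[T\cup A]=c(A)$ by (G3). Otherwise $\mathcal N\in c(B)$ and $\mathcal M\in[B]$ for some $B$, and
$$\mathcal N\in c(B)\cap[A]\ \subseteq\ c(B\cup A)=c(A\cup B)\ \subseteq\ c(A).\tag{3}$$
The first inclusion is (G5). The second is (G6), which applies because $\mathcal M\in c(A)\cap[B]$.

**2. From the relation to (G3).** Let $\preceq$ be any faithful relation with (R1), and suppose that $[T\cup A]$ contains a model $\mathcal M$. By (F2), $\mathcal M$ is strictly below every element of $[A]\setminus Mod(T)$, so $Min[A]\subseteq[T\cup A]$. By (F1) and (F2), no model is strictly below a model of $T$, so $[T\cup A]\subseteq Min[A]$. Hence $c(A)=[T\cup A]$. $\square$

**Remark 2.** Inconsistent bases $T$ are set aside in [1], but the proof above covers them. Since it treats each $T$ separately, it also proves the version in which both sides of the equivalence are restricted to consistent $T$.

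### 3.3 Applications

#### 3.3.1 Redundancy of (G4)

The next statement is Proposition 3 of [1], where it has a three-case proof of its own.

**Corollary 1.** *(G4) follows from the other five postulates.*

*Proof.* Part 1 of the proof of Theorem 1 establishes (R1) without using (G4), and (R1) implies (G4). $\square$

#### 3.3.2 The literal form of (G3)

Since (G3$^=$) implies (G3), the "only if" part of Theorem 1 holds for the literal postulate as well. The "if" part does not.

**Example 2.** Let $Sen=\{\top,\bot\}$, with a single model, which satisfies $\top$ and not $\bot$. Put $T\circ A=A$, and assign the identity relation to every $T$. This assignment is faithful and $Min[A]=[A]$ for all $A$, so (R1)–(R3) hold. However, $\{\top\}\cup\emptyset$ is consistent and differs from $\{\top\}\circ\emptyset=\emptyset$.

The reason is that (R1)–(R3) determine $T\circ A$ only up to logical equivalence. There is no other obstacle.

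**Corollary 2.** *An operator $\circ$ admits a faithful assignment with (R1)–(R3) if and only if there is an operator $\circ'$ satisfying (G1), (G2), (G3$^=$) and (G4)–(G6) such that $Mod(T\circ A)=Mod(T\circ' A)$ for all $T,A$.*

*Proof.* Postulates (G1)–(G6) depend only on the classes $Mod(T\circ A)$. So if $\circ'$ exists, then $\circ$ satisfies them and Theorem 1 applies. Conversely, an operator with such an assignment satisfies (G1)–(G6) by Theorem 1. Put $T\circ'A=T\cup A$ when this union is consistent, and $T\circ'A=T\circ A$ otherwise. Then (G3$^=$) holds, and by (G3) no model class has changed. $\square$

#### 3.3.3 Revision in base logics

Falakh, Rudolph and Sauerwald [9] restrict the admissible bases and ask more of the relation. A **base logic** is a satisfaction system together with a family $\mathfrak B\subseteq\mathcal P(Sen)$ and a binary operation $\uplus$ on $\mathfrak B$ such that $Mod(A\uplus B)=Mod(A)\cap Mod(B)$. Finite bases under union are an example. In their setting, a base is consistent when it has a model.

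In this subsection, accordingly, $[A]$ means $Mod(A)$ and all bases range over $\mathfrak B$. The postulates are those in the last column of the table, with $\uplus$ in place of $\cup$, and with (G4) strengthened to

- **(G′4)** if $[T]=[T']$ and $[A]=[A']$, then $[T\circ A]=[T'\circ A']$.

**Theorem 2 (Falakh, Rudolph and Sauerwald).** *In a base logic, an operator $\circ:\mathfrak B\times\mathfrak B\to\mathfrak B$ satisfies these postulates if and only if there is a faithful assignment with (R1) and (R2) such that:*

- *each $\preceq_T$ is total;*
- *$\preceq_T$ depends only on $Mod(T)$;*
- *each $\preceq_T$ is min-retractive: if $\mathcal M\in Min[A]$, $\mathcal N\in[A]$ and $\mathcal N\preceq_T\mathcal M$, then $\mathcal N\in Min[A]$.*

*Proof.* Assume the postulates. Part 1 of the proof of Theorem 1 applies, the equality in (3) now following from (G4). The relation (1) is thus faithful and satisfies (R1), hence also (R2) by (G1). By (G′4), it depends only on $Mod(T)$.

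Put $\mathcal N\preceq'\mathcal M$ when $\mathcal M\not\prec\mathcal N$. Since $\prec$ is asymmetric by definition, $\preceq'$ is total and its strict part is $\prec$. So $\preceq'$ inherits the properties just listed. If $\mathcal M\in Min[A]=c(A)$ and $\mathcal N\in[A]$, then $\mathcal M\preceq\mathcal N$. Hence $\mathcal N\preceq'\mathcal M$ forces $\mathcal N\preceq\mathcal M$, and min-retractivity follows from (2).

Conversely, assume that such an assignment exists. Postulates (G1)–(G3) follow as in Theorem 1, and (G′4) follows from (R1) and the second condition. For the last two postulates we use the standard argument, as in [8]. A minimal element of $[A]$ that lies in $[B]$ is minimal in $[A]\cap[B]$, which gives (G5). For (G6), let $\mathcal M\in c(A)\cap[B]$ and $\mathcal N\in c(A\uplus B)$. Both lie in $[A]\cap[B]$, where $\mathcal N$ is minimal, so totality gives $\mathcal N\preceq_T\mathcal M$. Min-retractivity then gives $\mathcal N\in c(A)\cap[B]$. $\square$

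## 4 Related work

The second clause of (1) is the direct revealed preference relation of the theory of rational choice, which goes back to Samuelson [13] and was developed for abstract choice functions by Arrow [3] and Richter [11]. Postulates (G5) and (G6) together correspond to Arrow's choice axiom, and implication (2) is a form of the weak axiom of revealed preference. The link between choice and revision is studied by Rott [12] and Bonanno [4]. The first clause of (1) comes from [10] and also appears in [1].

The proof of Theorem 1 in [1] revises by the set of sentences common to two models. It proves both inclusions of (R1) by contradiction, applying (G5) and (G6) in each. It treats trivial models and inconsistent inputs in separate cases. For the converse, it checks five postulates one by one and relies on Proposition 3 of that paper for the sixth. In our proof, the construction uses each of (G1), (G2), (G5) and (G6) once, and the converse reduces to (G3).

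The closest earlier argument, and the shortest we know for the "only if" direction, is that of [1, Theorem 2]. It puts $\mathcal M$ below $\mathcal N$ when some input satisfied by both leads to keeping $\mathcal M$ and rejecting $\mathcal N$. The comparison of two inputs through their union, which we use in (3), already occurs there. With that relation, (F1), (F2) and the two inclusions of (R1) each receive an argument by contradiction. The last of these implicitly requires the comparison it produces to be strict, and inconsistent inputs are referred back to the first proof. With (1), condition (F1) and the minimality of chosen models hold by definition, and only two implications need an argument.

That earlier relation also needs $T$ to be consistent when trivial models exist. Indeed, by (G5), a model in $c(\emptyset)$ is never rejected by an input it satisfies, so no trivial model is placed below it. If $T$ is inconsistent, this violates (F2).

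Falakh, Rudolph and Sauerwald work with total relations. In their preliminary report [8], $\mathcal M$ is at least as good as $\mathcal N$ when no common input keeps $\mathcal N$ and rejects $\mathcal M$. The passage from postulates to assignments there takes five lemmas, beginning with totality. That report is corrected and extended in [9], to which base logics and Theorem 2 are due. Section 3.3.3 shows that totality can be added at the end, without any further use of the postulates.

Transitivity is a separate matter. It cannot be required in general, as Delgrande and Peppas [5] showed for Horn logic, and it is recovered in [5, 6] from an additional acyclicity postulate. The logics in which no such postulate is needed are determined in [9], of which [7] is an abridged account. We do not reprove those results, nor the results of [1] on relaxations.

## 5 Conclusion

The representation theorem for satisfaction systems, with (G3) read up to logical equivalence, follows from definition (1) and the chain of inclusions (3). Once the postulates are written in terms of models, the argument needs only that two bases can be combined into one whose models are their common models. For this reason it also applies to base logics, where the theory of a pair of models need not be an admissible base.

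## References

[1] M. Aiguier, J. Atif, I. Bloch, C. Hudelot, Belief revision, minimal change and relaxation: A general framework based on satisfaction systems, and applications to description logics, *Artificial Intelligence* 256 (2018) 160–180. Statements, proofs and numbering are cited from arXiv:1502.02298.

[2] C. Alchourrón, P. Gärdenfors, D. Makinson, On the logic of theory change: Partial meet contraction and revision functions, *Journal of Symbolic Logic* 50 (1985) 510–530.

[3] K. J. Arrow, Rational choice functions and orderings, *Economica* 26 (1959) 121–127.

[4] G. Bonanno, Rational choice and AGM belief revision, *Artificial Intelligence* 173 (2009) 1194–1203.

[5] J. Delgrande, P. Peppas, Belief revision in Horn theories, *Artificial Intelligence* 218 (2015) 1–22.

[6] J. Delgrande, P. Peppas, S. Woltran, General belief revision, *Journal of the ACM* 65 (5) (2018).

[7] F. M. Falakh, S. Rudolph, K. Sauerwald, Semantic characterizations of AGM revision for Tarskian logics, in: *RuleML+RR 2022*, LNCS 13752, Springer, 2022, 95–110.

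[8] F. M. Falakh, S. Rudolph, K. Sauerwald, A general Katsuno-Mendelzon-style characterization of AGM belief base revision for arbitrary monotonic logics, arXiv:2104.14512 (2021). Superseded by [9].

[9] F. M. Falakh, S. Rudolph, K. Sauerwald, AGM belief revision, semantically, *ACM Transactions on Computational Logic* (2025). arXiv:2112.13557.

[10] H. Katsuno, A. O. Mendelzon, Propositional knowledge base revision and minimal change, *Artificial Intelligence* 52 (1991) 263–294.

[11] M. K. Richter, Revealed preference theory, *Econometrica* 34 (1966) 635–645.

[12] H. Rott, *Change, Choice and Inference*, Clarendon Press, Oxford, 2001.

[13] P. A. Samuelson, A note on the pure theory of consumer's behaviour, *Economica* 5 (1938) 61–71.
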